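\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\last}{end}

\begin{document}

\title{QuietWatch: The Minimax Weak Regret of Adversarial Spectrum Monitoring without a Central Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectrum misuse can be detected by passive monitors that learn which channels to watch and pay for every retuning. With a central controller, the optimal weak regret over $T$ timeslots is of order $T^{2/3}$. The case without a controller was left open by Li et al. We solve it for every rule that maps channel assignments to detection probabilities. The monitors share a random seed, exchange no messages, and receive independent noisy readings with unknown, drifting noise floors. We attach to each rule a \emph{depth} $d\in\{1,2,\ldots,\infty\}$, defined by a game on its sets of optimal assignments. We prove that the minimax expected weak regret against an oblivious adversary is
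\[
\tilde\Theta\big(T^{(2d+2)/(3d+2)}\big).
\]
All the exponents $4/5,\,3/4,\,8/11,\ldots$ occur, as does their limit $2/3$. Identical monitors with a concave detection function attain $T^{2/3}$, so they need no controller. Two monitors with unequal detection probabilities already suffer $T^{4/5}$.
\end{abstract}

\section{Introduction}

Dynamic spectrum access lets unlicensed users borrow idle channels, and it works only if violations of the access rules are noticed. When radios are scarce, a monitoring system must learn where violations occur while limiting how often it retunes. Li, Yang, Lin, Li and Tang~\cite{specwatch} treated this task as an adversarial bandit problem with switching costs. Their SpecWatch framework has weak regret $O(T^{2/3})$ for one monitor with several radios. They observed that several monitors under a central controller act as a single monitor, and that their guarantee is lost without the controller.

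The latter situation is natural for receive-only sensors whose recordings are collected afterwards. Such sensors cannot observe one another, and their noisy readings lead to different estimates. Near a point where the best channel assignment changes, some monitors follow the old assignment and others follow the new one. The resulting mixture can be much worse than either, and an adversary can hold the monitors near such a point. Better estimates reduce the disagreement, but they require more retuning.

This paper determines the resulting regret, up to logarithmic factors, for every detection rule. Our contributions are the following.
\begin{enumerate}
\item We define the depth $d$ of a detection rule and design a framework, QuietWatch, with expected weak regret $\tilde O(T^{(2d+2)/(3d+2)})$. Its main component is a rounding scheme under which monitors with different estimates reproduce \emph{exactly} the mean detection vector of a centralized learner.
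\item For identical monitors, and for all rules of depth one, we bound the actual weak regret at the same rate with high probability.
\item We prove a matching lower bound for every rule. It applies to all algorithms, including those that retune often only when they sense a risk of disagreement.
\item We compute the depth of common rules and show that every depth occurs. In particular, for identical monitors with a common, strictly increasing detection function, the rate is $T^{2/3}$ for every number of monitors if and only if the function is concave.
\end{enumerate}

\section{Related Work}

\subsection{Spectrum Monitoring Problem}

Le, Szepesv\'ari and Zheng~\cite{le} studied the assignment of sniffers to channels with switching costs and stochastic activity. SpecWatch~\cite{specwatch} allows adversarial activity. In both works one decision maker sees all readings. We keep the batches and the regret criteria of SpecWatch and remove that decision maker.

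\subsection{Multi-armed Bandit Problem}

For one learner with switching costs, batching gives regret $O(T^{2/3})$~\cite{arora}. Dekel, Ding, Koren and Peres~\cite{dekel} matched the exponent by means of a multi-scale random walk, which we also use. Later work treats several simultaneous plays~\cite{dong}, general feedback graphs~\cite{graphs} and the logarithmic factor~\cite{gan-switch}. These results are centralized.

For adversarial multi-player bandits without collision information, Bubeck, Li, Peres and Sellke~\cite{blps} obtained sublinear regret, and Gan~\cite{gan-multi} recently obtained square-root regret. In that model a collision changes the observed loss, so the players can learn about each other. Passive monitors cannot.

The closest works are by Bubeck and Budzinski~\cite{bb} and Bubeck, Budzinski and Sellke~\cite{bbs}. They achieve $\tilde O(\sqrt T)$ regret with shared randomness and no interaction, for stochastic rewards, no switching costs, and the task of occupying distinct arms. From~\cite{bbs} we take the idea of a randomized decision tree in which a player stops early when a decision is close. Against an adversary, stopping early creates a bias that can accumulate. We cancel this bias exactly.

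Replicable learning~\cite{ilps} asks two runs on independent samples to agree, and also uses shared random thresholds. Ahmadi, Bhandari and Blum~\cite{abb} replicate an entire action sequence with regret $\tilde O(T^{5/6})$ under adversarial full information. Our monitors need not agree completely, and the depth measures how much disagreement is harmless. Connectivity under changes of a single agent's decision also appears in fault-tolerant computing~\cite{bmz}. We know of no earlier classification of adversarial regret rates for non-communicating teams.

\section{System Model and Problem Statement}

There are $K$ channels, $T$ timeslots and $l$ monitors with one radio each. A radio is tuned either to a channel or to a dummy load, which we call channel $0$. A \emph{strategy} is an assignment $s=(s_1,\ldots,s_l)\in\cS=\{0,\ldots,K\}^l$.

The \emph{detection rule} is a known map $\phi:\cS\to[0,1]^K$. Here $\phi_k(s)$ is the probability that a misuse on channel $k$ is detected once the recordings are combined. The monitors are \emph{identical} if $\phi_k(s)=P_k(a_k)$ for some functions $P_k$, where $a_k$ is the number of monitors on channel $k$. We exclude the trivial case in which one strategy maximizes all coordinates of $\phi$.

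\noindent\textbf{Threat Model:} Before the first timeslot, the adversary fixes activity vectors $f_t=(f_{1,t},\ldots,f_{K,t})\in[0,1]^K$ and noise floors $b_{n,t}\in[0,1]$. We set $f_{0,t}=0$. If monitor $n$ is on channel $k$ in timeslot $t$, it observes one bit with mean $(f_{k,t}+b_{n,t})/2$, drawn independently of all other bits. The monitors share a clock and a random seed, and observe nothing else.

Let $X_t=(X_{1,t},\ldots,X_{l,t})$ be the strategy used in timeslot $t$, with $X_0=(0,\ldots,0)$. Let $N$ be the total number of retunings, each of which costs $c>0$. The \emph{weak regret} of an algorithm $\mathbb A$ is
\[
R_{\mathbb A}=\max_{s\in\cS}\sum_{t=1}^T\ip{\phi(s)}{f_t}-\sum_{t=1}^T\ip{\phi(X_t)}{f_t}+cN .
\]
We omit the one-time tuning cost of the best fixed strategy.

\noindent\textbf{Problem Statement:} Determine $R^*(T)=\inf_{\mathbb A}\sup_{f,b}\E[R_{\mathbb A}]$. Throughout, $T$ is large and hidden constants depend only on $K,l,\phi,c$. A tilde also hides powers of $\ln T$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $e_k$ is the $k$-th unit vector.

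The answer depends on one parameter of the rule. For $x\in\mathbb R^K$, put
\[
h(x)=\max_{s}\ip{\phi(s)}{x},\qquad \Delta_x(s)=h(x)-\ip{\phi(s)}{x},\qquad F(x)=\{s:\Delta_x(s)=0\}.
\]
The sets $F(x)$ with $x\ge0$ are the \emph{optimal sets}. Two strategies are \emph{adjacent} if they differ in one coordinate. Paths and connected components refer to this adjacency.

Consider the following game, which starts from $F_0=C_0=\cS$. In round $i$ the adversary names an optimal set $F_i\subseteq F_{i-1}$. The team must answer with a connected component $C_i$ of $F_i$ such that $C_i\subseteq C_{i-1}$, and loses if there is none. The \emph{depth} $d$ is the supremum of the numbers of rounds that the team can be sure to survive. Clearly $d\ge1$. We write
\[
\alpha(d)=\frac{2d+2}{3d+2},\qquad \alpha(\infty)=\frac23 .
\]

For example, let $K=l=2$ and suppose that a detection needs both monitors. The adversary names $\{(1,1),(2,2)\}$, which has two components. Whichever the team picks, the adversary then names the other. So $d=1$.

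\noindent\textit{Remark.} The seed cannot be dropped (compare \cite[Proposition~1]{blps}). Take $K=3$, $l=2$ and $P_k(a)=\min\{a,1\}$. Without a seed, $X_t$ has a product law that the adversary can compute in advance. No product law covers every channel with probability at least $2/3$: the two supports would have to be disjoint, and one channel would then be covered surely. By compactness, some channel is covered with probability at most $2/3-\Omega(1)$. Attacking that channel in each timeslot gives regret $\Omega(T)$.

\section{Spectrum Monitoring Framework}

QuietWatch divides time into $J=\lceil T/\tau\rceil$ batches of $\tau$ timeslots. In the analysis we pad the last batch with zero activity. Monitor $n$ keeps an estimate $y_{n,j}\in\mathbb R^K$, with $y_{n,0}=0$. In batch $j$ it acts as follows.
\begin{enumerate}
\item It computes a channel from $y_{n,j-1}$ and a fresh portion of the common seed. It stays on this channel for the batch, except for one probe.
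\item For the probe, it privately draws a uniform timeslot $t$ of the batch, a uniform channel $k\in\{1,\ldots,K\}$ and a fair coin. On heads it reads a bit $o$ on channel $k$ and sets $\chi=2o-1$. On tails it reads a bit $o$ on channel $0$ and sets $\chi=1-2o$.
\item It sets $z_{n,j}=2K\chi e_k$ and $y_{n,j}=y_{n,j-1}+z_{n,j}/J$.
\end{enumerate}
The channels chosen in Step~1 form the \emph{planned strategy} $Z_j$. Step~2 combines label-efficient sampling~\cite{cls} with Dicke's method of switching to a reference load~\cite{dicke}. There are at most $3lJ$ retunings and at most $lJ$ timeslots with a probe, so these together add $O(J)$ to the regret.

Let $\bar f_j$ be the average activity in batch $j$, and let $x_j=(\bar f_1+\cdots+\bar f_j)/J$. For $\delta\in(0,1)$, put
\begin{equation}\label{eq:eps}
\eps=6K^2\sqrt{\ln(2lKJ/\delta)/J}.
\end{equation}

\begin{lemma}\label{lem:est}
The vectors $z_{n,j}$ are independent of each other and of the common seed. The law of $z_{n,j}$ does not depend on $n$, and its mean is $\bar f_j$. With probability at least $1-\delta$, we have $\|y_{n,j}-x_j\|<\eps/2$ for all $n$ and $j$.
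\end{lemma}
\begin{proof}
Given $t$ and $k$,
\[
\Pr[\chi=1]=\frac12\cdot\frac{f_{k,t}+b_{n,t}}2+\frac12\Big(1-\frac{b_{n,t}}2\Big)=\frac12+\frac{f_{k,t}}4 .
\]
The probes use independent private randomness, so the first two claims follow. By Hoeffding's inequality, a coordinate of $y_{n,j}-x_j$ has absolute value at least $\eps/(2K)$ with probability at most $2\exp(-J\eps^2/(32K^4))$. A union bound finishes the proof.
\end{proof}

The next two sections specify Step~1. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Minimax Expected Weak Regret, up to Logarithmic Factors}\label{tab}
\begin{tabular}{lccc}
\toprule
Detection rule & Depth & With controller & Without controller\\
\midrule
Identical monitors, concave $P_k$ & $\infty$ & $T^{2/3}$ & $T^{2/3}$\\
Two monitors, both needed for a detection & $1$ & $T^{2/3}$ & $T^{4/5}$\\
Two independent detectors of unequal quality & $1$ & $T^{2/3}$ & $T^{4/5}$\\
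Any rule & $d$ & $T^{2/3}$ & $T^{\alpha(d)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Spectrum Monitoring Algorithm with Bounded Expected Weak Regret}\label{sec:exp}

\subsection{Algorithm Design}

QuietWatch-I has two further parameters, a finite number of levels $r$ with $1\le r\le d$ and a scale $\rho\in(0,1)$. Each monitor converts its estimate into a walk on strategies and uses its own coordinate of the endpoint. Walks are cut short near decision boundaries, so that the walks of different monitors differ by at most one step. The omitted steps are then repaid on other values of the seed.

\textbf{Adding a Fictitious Monitor.}
It is convenient to allow vectors $x$ of any sign. Add a fictitious monitor, numbered $0$, whose action is a set $I\subseteq\{1,\ldots,K\}$ of ignored channels. It uses the estimate of monitor $1$. Define
\[
\phi^+_k(s,I)=\tfrac12\big(1+\phi_k(s)\big)\mathbf 1\{k\notin I\}.
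\]
For any $x\in\mathbb R^K$ with positive part $x^+$, the maximizers of $\ip{\phi^+}{x}$ form the set
\[
F(x^+)\times\big\{I:\{k:x_k<0\}\subseteq I\subseteq\{k:x_k\le0\}\big\}.
\]
Its components are the components of $F(x^+)$ times the second factor. So in the extended system the team survives $r$ rounds even when the adversary may use all $x\in\mathbb R^K$. Also, $\ip{\phi^+(s,I)}{f}\le(\|f\|+\ip{\phi(s)}{f})/2$ for $f\ge0$, with equality for $I=\emptyset$. The reward lost in the original system is therefore at most twice that lost in the extended one.

\emph{In this section and the next, $\cS,\phi,h,\Delta$ and $F$ refer to the extended system.} Put $S=|\cS|$. We call the sets $F(x)$, $x\in\mathbb R^K$, \emph{faces}, and denote their family by $\cF$. They are the preimages of the faces of the polytope $\conv\phi(\cS)$. A \emph{vertex} is a face on which $\phi$ is constant. Let $\bar\phi_U$ be the average of $\phi$ over a set $U$.

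For nonempty $U\subseteq\cS$, let $[U]$ be the smallest face containing $U$. The point $\bar\phi_U$ lies in the relative interior of $\conv\phi([U])$. It is thus a convex combination of $\bar\phi_{[U]}$, with positive weight, and another point of the polytope. There are finitely many $U$, so some constant $\Lambda_0\ge1$ satisfies
\begin{equation}\label{eq:closure}
h(y)-\ip{\bar\phi_{[U]}}{y}\le\Lambda_0\max_{s\in U}\Delta_y(s)\qquad\text{for all $U$ and $y$.}
\end{equation}
Set $\Lambda=2S\Lambda_0+3$ and $\rho_0=1/(2S\Lambda^S)$. We require $\rho\le\rho_0$.

\textbf{Choosing Faces.}
At level $i\in\{1,\ldots,r\}$, the score of a face $F$ at an estimate $y$ is
\[
\ip{\bar\phi_F}{y}+\rho^i\big(\Lambda^{|F|}+\xi_{i,F}\big),
\]
where the $\xi_{i,F}$ are uniform on $[0,1]$. The candidates are all faces if $i<r$, and all vertices if $i=r$. Let $F_i(y)$ be the candidate of highest score, with ties broken in a fixed order. Let $\mu_i(y)$ be its lead over the second highest score. Put $F_0(y)=\cS$. Lemma~\ref{lem:face} will show that these faces are nested.

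\textbf{Building Walks.}
Fix a way for the team to survive $r$ rounds. For a chain $H=(F_1\supseteq\cdots\supseteq F_i)$ with $0\le i\le r$, let $C_H$ be its last answer, with $C_\emptyset=F_0=\cS$. Fix an \emph{anchor} $a_H\in C_H$, and fix a simple path in $C_H$ from each of its elements to each other one.

If $i<r$, the team can survive another round, so $C_H$ meets every vertex contained in $F_i$. Hence $\conv\phi(C_H)=\conv\phi(F_i)$, and $\bar\phi_{F_i}$ lies in the relative interior of this set. Choose a distribution $q_H$ with support $C_H$ such that
\[
\sum_s q_H(s)\phi(s)=\bar\phi_{F_i}.
\]
We let $q_H$ depend only on the pair $(F_i,C_H)$. Its positive values are then at least a constant $q_0>0$ that does not depend on $r$.

Put $\beta_i=\rho^{r-i}$. For each chain $H$ that can occur as $(F_1(y),\ldots,F_i(y))$, we define a random walk $W_H(y)$ in $C_H$, starting at $a_H$, by backward recursion on $i$. If $i=r$, the walk has no steps. If $i<r$, there are two branches.
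\begin{itemize}
\item \emph{Descend}, with probability $1-\beta_i$. Let $H'=(H,F_{i+1}(y))$. Follow the fixed path from $a_H$ to $a_{H'}$, and then follow $W_{H'}(y)$. Keep at most the first $\lfloor\mu_{i+1}(y)/\eps\rfloor$ steps. Let $s^{\rm full}$ and $s^{\rm cut}$ be the endpoints before and after this cut.
\item \emph{Repay}, with probability $\beta_i$. Draw $s$ from $q_H$, draw $s'$ uniformly from $\cS$, and draw $\vartheta$ uniformly from $[0,1]$. Follow the fixed path from $a_H$ to $s$. Append the step $s\to s'$ if $\vartheta<u_H(s,s';y)$.
\end{itemize}
The threshold in the second branch is the number
\begin{equation}\label{eq:u}
u_H(s,s';y)=\frac{(1-\beta_i)S}{\beta_i\,q_H(s)}\Pr\big[\text{the fixed path from $s^{\rm cut}$ to $s^{\rm full}$ uses the step } s\to s'\big],
\end{equation}
where the probability refers to the first branch. It vanishes unless $s'$ is a neighbor of $s$ in $C_H$.

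The perturbations, branch choices and draws are mutually independent and come from the common seed. Monitors that reach the same chain use the same ones. Write $W(y)=W_\emptyset(y)$. In batch $j$, monitor $n$ plans the $n$-th coordinate of the endpoint $\last W(y_{n,j-1})$.

\subsection{Performance Analysis}

We first study the choice of faces (Lemma~\ref{lem:face}) and the mean endpoint of one walk (Lemma~\ref{lem:mean}). We then show that different estimates cause no bias (Lemma~\ref{lem:team}), and bound the regret of the mean (Lemma~\ref{lem:ftpl}).

\begin{lemma}\label{lem:face}
Let $1\le i\le r$. For all values of the perturbations:
\begin{enumerate}
\item[(a)] every $s\in F_i(y)$ has $\Delta_y(s)\le\rho^i/\rho_0$;
\item[(b)] if $i<r$, then $F_i(y)$ contains every $s$ with $\Delta_y(s)\le\rho^i$, and hence contains $F_{i+1}(y)$;
\item[(c)] if $F_i(y)\ne F_i(y')$, then $\mu_i(y)\le\|y-y'\|$, and otherwise $|\mu_i(y)-\mu_i(y')|\le\|y-y'\|$.
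\end{enumerate}
Moreover, $\Pr[\mu_i(y)\le\theta]\le|\cF|^2\theta/\rho^i$ for all $\theta\ge0$.
\end{lemma}
\begin{proof}
Let $F=F_i(y)$. Some vertex is optimal for $y$, so the score of $F$ is at least $h(y)$. The average of $\Delta_y$ over $F$ is therefore at most $2\rho^i\Lambda^{|F|}$, and its maximum is at most $2S\rho^i\Lambda^{|F|}$. This proves (a).

Suppose that $i<r$, $s\notin F$ and $\Delta_y(s)\le\rho^i$. By \eqref{eq:closure}, the face $[F\cup\{s\}]$ has score at least
\[
h(y)-2S\Lambda_0\rho^i\Lambda^{|F|}+\rho^i\Lambda^{|F|+1}=h(y)+3\rho^i\Lambda^{|F|}.
\]
The score of $F$ is at most $h(y)+2\rho^i\Lambda^{|F|}$, a contradiction. Together with (a) and $\rho\le\rho_0$, this proves (b).

The difference of two scores is $1$-Lipschitz in $y$, which gives (c). Finally, two given scores are within $\theta$ of each other with probability at most $2\theta/\rho^i$. Sum over pairs of faces.
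\end{proof}

Put $\kappa=q_0/(S|\cF|)^2$. From now on we require
\begin{equation}\label{eq:cond}
\rho\le\rho_0\qquad\text{and}\qquad\eps\le\kappa\rho^{r+1}/r .
\end{equation}
Define
\[
\pi_i=\beta_i\prod_{i'<i}(1-\beta_{i'}),\qquad v_i(y)=\E\,\bar\phi_{F_i(y)},\qquad v(y)=\sum_{i=0}^r\pi_iv_i(y).
\]
Since $\beta_r=1$, the weights $\pi_i$ sum to one.

\begin{lemma}\label{lem:mean}
For every $y$, we have $\E\,\phi(\last W(y))=v(y)$.
\end{lemma}
\begin{proof}
Every walk has at most $rS$ steps before it is cut. In the descending branch at a chain of length $i$, the event $s^{\rm cut}\ne s^{\rm full}$ thus implies $\mu_{i+1}(y)<rS\eps$. By Lemma~\ref{lem:face} and \eqref{eq:cond},
\[
u_H(s,s';y)\le\frac{S}{q_0\rho^{r-i}}\cdot\frac{|\cF|^2rS\eps}{\rho^{i+1}}\le1 .
\]
So the mean of $\phi$ at the endpoint of the repaying branch is
\[
\bar\phi_{F_i}+\sum_{s,s'}\frac{q_H(s)}{S}\,u_H(s,s';y)\big(\phi(s')-\phi(s)\big)
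=\bar\phi_{F_i}+\frac{1-\beta_i}{\beta_i}\,\E\big[\phi(s^{\rm full})-\phi(s^{\rm cut})\big].
\]
The equality uses \eqref{eq:u} and telescoping along the path. The descending branch has mean $\E\,\phi(s^{\rm cut})$. When we combine the branches, the terms with $s^{\rm cut}$ cancel:
\[
\E\,\phi(\last W_H(y))=\beta_i\bar\phi_{F_i}+(1-\beta_i)\,\E\,\phi(\last W_{H'}(y)).
\]
For $i=r$ the face is a vertex, so $\phi(a_H)=\bar\phi_{F_r}$. Unrolling the recursion proves the lemma.
\end{proof}

\begin{lemma}\label{lem:team}
Let $Y_0,\ldots,Y_l$ be identically distributed random vectors, jointly independent of the seed, whose pairwise distances are less than $\eps$. Let $Z$ be the strategy whose $n$-th coordinate is that of $\last W(Y_n)$. Then $\E\,\phi(Z)=\E\,v(Y_1)$.
\end{lemma}
\begin{proof}
Call a family of walks \emph{coherent} if they are prefixes of one walk and their lengths differ by at most one. We show by backward induction that the walks $W_H(Y_n)$ are coherent for every chain $H$ selected by all monitors. This is clear at level $r$ and in the repaying branch.

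In the descending branch, suppose first that the monitors do not all select the same face. Then each monitor disagrees with some other one. By Lemma~\ref{lem:face}(c), every lead is less than $\eps$, so all walks are cut to zero steps. Suppose instead that they select the same face. The uncut walks are then coherent by induction. The cutting lengths differ by at most one, again by Lemma~\ref{lem:face}(c), so the cut walks are coherent too.

For a walk $W$, let $\psi_n(W)$ be the sum of the increments of $\phi$ over the steps of $W$ that change coordinate $n$. Then
\begin{equation}\label{eq:add}
\phi(Z)=\phi(a_\emptyset)+\sum_{n=0}^l\psi_n\big(W(Y_n)\big).
\end{equation}
Indeed, by coherence the walks can disagree only about one final step. If that step changes coordinate $n$, then $Z$ includes the change exactly when $W(Y_n)$ includes the step.

Each term of \eqref{eq:add} involves only one estimate. So we may replace every $Y_n$ by $Y_1$ without changing the expectation. The right side then becomes $\phi(\last W(Y_1))$, and Lemma~\ref{lem:mean} applies.
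\end{proof}

\begin{lemma}\label{lem:ftpl}
Let $\|z_j\|\le2K$ and $y_j=(z_1+\cdots+z_j)/J$. Then
\[
\frac1J\sum_{j=1}^J\ip{v(y_{j-1})}{z_j}\ge h(y_J)-O(r\rho^r).
\]
\end{lemma}
\begin{proof}
Each level is a perturbed-leader algorithm in the sense of~\cite{kv}. For $i\ge1$, let $\Phi_i(y)$ be the expected highest score at level $i$. This function is convex and has subgradient $v_i(y)$. Also, $\Phi_i\ge h$ and $\Phi_i(0)=O(\rho^i)$. Hence
\[
\frac1J\sum_j\ip{v_i(y_j)}{z_j}\ge\Phi_i(y_J)-\Phi_i(0)\ge h(y_J)-O(\rho^i).
\]
Lemma~\ref{lem:face} gives $\|v_i(y_j)-v_i(y_{j-1})\|_\infty=O(1/(J\rho^i))$. By \eqref{eq:eps} and \eqref{eq:cond}, we have $1/J\le\eps^2\le\rho^{2i}$. Therefore
\[
\frac1J\sum_j\ip{v_i(y_{j-1})}{z_j}\ge h(y_J)-O(\rho^i).
\]
This inequality is trivial for $i=0$. Average it over $i$ with the weights $\pi_i\le\rho^{r-i}$.
\end{proof}

\begin{theorem}\label{thm:upper}
For a rule of depth $d$, QuietWatch-I with suitable parameters has expected weak regret $\tilde O(T^{\alpha(d)})$.
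\end{theorem}
\begin{proof}
Take $\delta=1/J$. In batch $j$, the estimates of the real monitors are independent and identically distributed. They remain so when we condition on each being at distance less than $\eps/2$ from $x_{j-1}$. Lemmas~\ref{lem:est} and~\ref{lem:team} thus give
\[
\E\ip{\phi(Z_j)}{\bar f_j}=\E\ip{v(y_{1,j-1})}{\bar f_j}+O(1/J)=\E\ip{v(y_{1,j-1})}{z_{1,j}}+O(1/J).
\]
The best fixed strategy earns $\tau Jh(x_J)$, and $\E\,h(y_{1,J})\ge h(x_J)$ by convexity. By Lemma~\ref{lem:ftpl}, the expected weak regret is
\begin{equation}\label{eq:bound}
O(Tr\rho^r+J).
\end{equation}

If $d<\infty$, take $r=d$, $\tau=\lceil T^{d/(3d+2)}\rceil$ and $\rho=(d\eps/\kappa)^{1/(d+1)}$. Then \eqref{eq:cond} holds for large $T$. We have $J=\Theta(T^{\alpha(d)})$ and $T\rho^d=\tilde O(TJ^{-d/(2d+2)})=\tilde O(T^{\alpha(d)})$.

If $d=\infty$, take $\tau=\lceil T^{1/3}\rceil$ and $\rho=\rho_0$, and let $r$ be the largest integer satisfying \eqref{eq:cond}. Then $r=O(\ln T)$ and $\rho^r=O(r\eps)=\tilde O(T^{-1/3})$.
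\end{proof}

\noindent\textit{Remark.} A controller can give one estimate to all monitors and play a strategy in its perturbed leading vertex, with $r=1$ and $\rho=J^{-1/2}$. The level-one calculation in Lemma~\ref{lem:ftpl} then gives regret $O(T/\sqrt J+J)$. This is $O(T^{2/3})$ for every rule.

\section{Spectrum Monitoring Algorithm with Bounded Actual Weak Regret}

Lemma~\ref{lem:team} averages over the estimation errors, and these persist from batch to batch. It therefore does not directly bound the actual weak regret.

\subsection{Algorithm Design}

For identical monitors, QuietWatch-II draws a uniform permutation of the real monitors from the seed in each batch. Each monitor computes its walk as before, but uses the coordinate that the permutation assigns to it. The fictitious monitor copies the estimate used for coordinate $1$. For other rules, QuietWatch-II is QuietWatch-I with the parameters for depth one.

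\subsection{Performance Analysis}

\begin{theorem}\label{thm:hp}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, the weak regret of QuietWatch-II is at most $T^{\alpha(d)}\,\mathrm{polylog}(T/\delta)$ for identical monitors, and at most $T^{4/5}\,\mathrm{polylog}(T/\delta)$ for any rule.
\end{theorem}
\begin{proof}
Use the parameters of Theorem~\ref{thm:upper}, with $\delta/3$ in \eqref{eq:eps}. If \eqref{eq:cond} cannot be met, then $\ln(T/\delta)=\Omega(J)$ and the claim is trivial. Condition on all probes, and assume the event in Lemma~\ref{lem:est}.

For identical monitors, the permutation makes the estimates assigned to the coordinates identically distributed, and it does not affect $\phi$. By Lemma~\ref{lem:team}, the conditional mean of $\phi(Z_j)$ is
\[
\frac1l\sum_{n=1}^l v(y_{n,j-1}).
\]
For an arbitrary rule and $r=1$, the same formula holds up to $O(\rho)$. Indeed, except with probability $O(\rho+\eps/\rho)=O(\rho)$, all monitors descend to the same anchor without a cut.

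The batches use independent portions of the seed. By Hoeffding's inequality, $J^{-1}\sum_j\ip{\phi(Z_j)}{\bar f_j}$ is within $O(\eps)$ of its conditional mean, except with probability $\delta/3$. Now remove the conditioning. By Azuma's inequality, except with probability $\delta/3$,
\[
\Big|\frac1J\sum_j\ip{v(y_{n,j-1})}{z_{n,j}-\bar f_j}\Big|=O(\eps)\qquad\text{for all }n.
\]
Finally, $h(y_{n,J})\ge h(x_J)-\eps$ and $\eps\le\rho^r$. Applying Lemma~\ref{lem:ftpl} to each monitor bounds the actual weak regret by \eqref{eq:bound}.
\end{proof}

\section{Lower Bound on the Weak Regret}

We return to the original system. We will show that an algorithm with too small a regret yields a way to survive $d+1$ rounds of the game.

The main obstacle is that the number of retunings is bounded only in expectation. Monitors could probe heavily just when their estimates are near a shared threshold. Adaptive sampling of this kind is known to reduce the cost of replicability~\cite{hopkins}. We defeat it by letting the activity itself drift.

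\subsection{Adversary Design}

\textbf{Multi-scale Walks.}
Let $p(t)$ be $t$ minus the largest power of two dividing $t$. A multi-scale walk is given by $M_0=0$ and $M_t=M_{p(t)}+\zeta_t$, with independent $\zeta_t\sim\mathcal N(0,\sigma^2)$. Put $w=\lfloor\log_2T\rfloor+1$. We use two facts from \cite[Lemma~2]{dekel}:
\begin{itemize}
\item each $M_t$ with $t\le T$ is a sum of at most $w$ increments;
\item for each $t_0$, at most $w$ indices $t\le T$ satisfy $p(t)<t_0\le t$.
\end{itemize}
Take $\sigma^2=1/(32w\ln T)$. By the first fact, $\max_{t\le T}|M_t|\le1/2$ except with probability $2T^{-3}$.

\textbf{Noise Floors.}
Let $\clip$ denote projection onto $[0,1]$. Set $b_{n,t}=\clip(1/2+M^n_t)$ for independent multi-scale walks $M^1,\ldots,M^l$. We analyze an idealized experiment in which monitor $n$ observes
\[
O_{n,t}=f_{X_{n,t},t}+M^n_t
\]
and generates its own bit with mean $\clip(O_{n,t}/2+1/4)$. It agrees with the real experiment except with probability $O(T^{-3})$.

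Let $\omega$ consist of the seed and all private coins, including those that generate the bits. Given $\omega$, actions are functions of past observations. Given $\omega$ and a fixed activity sequence, the monitors are independent.

Fix an algorithm. Let $R$ be the larger of $\sqrt T$ and one plus its worst-case expected weak regret, so that $R=O(T)$. If a single strategy is optimal for every $f_t$, then in the idealized experiment
\begin{equation}\label{eq:R}
\E\Big[\sum_t\Delta_{f_t}(X_t)+cN\Big]\le R .
\end{equation}

\subsection{Performance Analysis}

The first lemma adapts the information bound of~\cite{dekel} to give a multiplicative comparison. It also holds in the presence of a controller.

\begin{lemma}\label{lem:close}
Fix $\omega$. Consider two experiments, with laws $\Pr$ and $\Pr'$, whose activity vectors $f_t$ and $f'_t$ are functions of the observations before timeslot $t$. Put $g_{n,0}=0$ and $g_{n,t}=f_{X_{n,t},t}-f'_{X_{n,t},t}$. Suppose that, along every history and for every $n$, the sequence $(g_{n,t})_t$ is bounded in absolute value by $\theta$ and changes value at most $B$ times. If $\theta^2B\le\ln^{-5}T$, then every event $A$ determined by the observations satisfies
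\[
\Pr[A]\le2\Pr\nolimits'[A]+T^{-3}.
\]
\end{lemma}
\begin{proof}
Given the past, the observations $O_{n,t}$ are independent Gaussians of variance $\sigma^2$ in both experiments. Their means differ by $\sigma a_{n,t}$, where $a_{n,t}=(g_{n,t}-g_{n,p(t)})/\sigma$ is determined by the past. By the second fact above, at most $lwB$ of the $a_{n,t}$ are nonzero. Thus
\[
\sum_{n,t}a_{n,t}^2\le Q:=4lwB\theta^2/\sigma^2=O(\ln^{-2}T).
\]
Under $\Pr$, the log-likelihood ratio is $\frac12\sum a_{n,t}^2$ plus a martingale that is sub-Gaussian with variance parameter $Q$. It exceeds $\ln2$ with probability at most $\exp(-\Omega(1/Q))\le T^{-3}$.
\end{proof}

The next lemma uses the absence of a controller. It says that the component in which the monitors play is stable under a moderate change of the activity.

\begin{lemma}\label{lem:transfer}
Let $F\subseteq\cS$, let $x,x'\in[0,1]^K$, and let $D\in(0,1]$ and $\Gamma>0$. Suppose that the segment from $x$ to $x+Dx'$ lies in $[0,1]^K$, that one strategy is optimal on the whole segment, and that $\Delta_y(s)\ge\Gamma$ for all $s\notin F$ and all $y$ on the segment.

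Draw $\omega$ and a uniform timeslot $t$. Given these, let $s$ and $s'$ be independent samples of $X_t$ under the constant activities $x$ and $x+Dx'$, respectively. Then $s$ and $s'$ lie in one component of $F$, except with probability
\[
\tilde O\Big(\big(1+D\sqrt R\big)\frac{R}{T\Gamma}\Big)+o(1).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: product laws.}
Let $\nu$ be a product law on $\cS$. Draw two independent samples, and change the first into the second one coordinate at a time. Each of the $l+1$ strategies visited has law $\nu$. So the two samples lie in one component of $F$, except with probability $(l+1)\nu(\cS\setminus F)$. In particular, every component $C$ of $F$ satisfies
\begin{equation}\label{eq:prod}
\min\{\nu(C),1-\nu(C)\}\le2\nu(C)(1-\nu(C))\le2(l+1)\nu(\cS\setminus F).
\end{equation}

\emph{Step 2: a drifting interpolation.}
Divide time into blocks of $\lceil\sqrt T\rceil$ timeslots. Let $V$ be a further multi-scale walk, indexed by blocks and independent of everything else. In \emph{experiment $u$}, the activity throughout block $j$ is
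\[
x+D\clip(u+V_j)\,x' .
\]
These vectors lie on the segment, so \eqref{eq:R} holds for every value of $V$. Hence
\begin{equation}\label{eq:two}
\Pr\nolimits_u[X_t\notin F]\le\frac{R}{T\Gamma},\qquad \E_u[N]\le\frac Rc .
\end{equation}

Let $C$ be the component of $F$ containing $s$, or the empty set if $s\notin F$. Put $G(u)=\Pr_u[X_t\in C]$, where the experiment uses the same $\omega$ and $t$ as $s$, but fresh noise floors. Except with probability $2T^{-3}$, experiments $-1/2$ and $3/2$ have the constant activities $x$ and $x+Dx'$. With Step~1, this gives
\[
G(-1/2)\ge1-(l+1)\frac{R}{T\Gamma}-2T^{-3},\qquad \Pr[s'\in C]\ge G(3/2)-2T^{-3}.
\]

We pass from $-1/2$ to $3/2$ in $m=\lceil(1+D\sqrt R)\ln^4T\rceil$ steps of size $\eta=2/m$. Call a block \emph{early} if at most $R\ln^2T$ retunings occurred before it, and \emph{late} otherwise. To compare experiments $u$ and $u+\eta$, we use a hybrid experiment that has parameter $u$ in early blocks and $u+\eta$ in late blocks. Let $G^{\rm hyb}$ be the probability of $X_t\in C$ in the hybrid.

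\emph{Step 3: the drift absorbs the change in late blocks.}
The hybrid agrees with experiment $u$ until the first late block $j_0$. By \eqref{eq:two}, such a block exists with probability at most $1/(c\ln^2T)$. From then on, the hybrid adds $\eta$ to every $V_j$ with $j\ge j_0$. This amounts to adding $\eta$ to the increments of $V$ with $p(j)<j_0\le j$.

There are at most $w$ such increments, and they are independent of the history before block $j_0$. Given that history, the two experiments are therefore within total variation distance $\eta\sqrt w/\sigma=O(\eta\ln^{3/2}T)$. It follows that
\begin{equation}\label{eq:late}
G(u)-G^{\rm hyb}\le O(\eta\ln^{-1/2}T).
\end{equation}

\emph{Step 4: the change in early blocks is hard to detect.}
Condition on $\omega,t,s$ and $V$. We apply Lemma~\ref{lem:close} to the hybrid and experiment $u+\eta$. Their activities differ by at most $\theta=\eta D\le2/(\sqrt R\ln^4T)$ in each coordinate. The difference is constant within each block and zero in late blocks.

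There are $O(\sqrt T)$ blocks, and the early ones contain at most $R\ln^2T+l\lceil\sqrt T\rceil$ retunings. Since $R\ge\sqrt T$, we may take $B=O(R\ln^2T)$. Then $\theta^2B=O(\ln^{-6}T)$, so the lemma applies.

Let $\nu$ be the conditional law of $X_t$ in experiment $u+\eta$, which is a product law. The conditional probability of $X_t\in C$ in the hybrid is at most $\min\{2\nu(C)+T^{-3},1\}$. It thus exceeds $\nu(C)$ by at most $\min\{\nu(C),1-\nu(C)\}+T^{-3}$. Using \eqref{eq:prod}, averaging, and using \eqref{eq:two}, we get
\begin{equation}\label{eq:early}
G^{\rm hyb}-G(u+\eta)\le2(l+1)\frac{R}{T\Gamma}+T^{-3}.
\end{equation}
Sum \eqref{eq:late} and \eqref{eq:early} over the $m$ steps. Since $m\eta=2$ and $mT^{-3}=o(1)$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:lower}
For a rule of depth $d$, every algorithm has worst-case expected weak regret $\tilde\Omega(T^{\alpha(d)})$. The bound $\tilde\Omega(T^{2/3})$ holds even with a controller.
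\end{theorem}
\begin{proof}
Suppose first that $d<\infty$. For each optimal set $F$, fix $x_F\in[0,1/(d+1)]^K$ with $F(x_F)=F$. Let $\gamma$ be the smallest positive value of $\Delta_{x_F}(s)$ over all $F$ and $s$. Put $D_i=R^{-i/(2d+2)}$. For a chain $H=(F_1\supseteq\cdots\supseteq F_i)$ of optimal sets with $1\le i\le d+1$, let
\[
x_H=\sum_{j=1}^iD_{j-1}x_{F_j}.
\]
Draw $\omega$ and a uniform $t$. Given these, draw independently for each $H$ a sample $s_H$ of $X_t$ under the constant activity $x_H$.

Let $H'=(H,F_{i+1})$ with $1\le i\le d$. A strategy in $F_{i+1}$ is optimal for every summand of $x_{H'}$. It is therefore optimal on the segment from $x_H$ to $x_{H'}$, and on this segment $\Delta$ is the sum of its values for the summands. In particular, $\Delta$ is at least $\gamma D_{i-1}$ outside $F_i$. Apply Lemma~\ref{lem:transfer} and note that $D_i\sqrt R\ge1$. The strategies $s_H$ and $s_{H'}$ lie in one component of $F_i$, except with probability
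\[
\tilde O\Big(\frac{D_iR^{3/2}}{D_{i-1}T}\Big)+o(1)=\tilde O\Big(\frac{R^{1/\alpha(d)}}T\Big)+o(1).
\]
For a chain $H$ of length $d+1$, inequality \eqref{eq:R} gives
\[
\Pr[s_H\notin F_{d+1}]\le\frac{R}{T\gamma D_d}=\frac{R^{1/\alpha(d)}}{\gamma T}.
\]

Suppose that for some realization none of these exceptions occurs. Let the team answer each chain $H$ of length $i$ with the component $C_H$ of $F_i$ that contains $s_H$. Then $C_{H'}$ is a connected subset of $F_i$ containing $s_{H'}\in C_H$, so $C_{H'}\subseteq C_H$. The team survives $d+1$ rounds, which is impossible. The exceptional probabilities therefore sum to at least one. The number of chains is constant, so $R=\tilde\Omega(T^{\alpha(d)})$. Since $\alpha(d)>1/2$, the same bound holds for the regret.

It remains to prove the second claim, which covers $d=\infty$. Some $x\in(0,1)^K$ has two optimal strategies with different detection vectors. Otherwise the optimal detection vector would be locally constant on the open cube, hence constant, and the rule would be trivial. Let $z$ be the difference of these two vectors. For every $s$ and $\theta>0$,
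\[
\Delta_{x+\theta z}(s)+\Delta_{x-\theta z}(s)\ge h(x+\theta z)+h(x-\theta z)-2h(x)\ge\theta\|z\|_2^2 .
\]
Take $\theta=1/(\sqrt R\ln^3T)$ and suppose that $20R\le\theta T\|z\|_2^2$. Let $A$ be the event that $N\le4R/c$ and $\sum_t\Delta_{x+\theta z}(X_t)\le10R$. By \eqref{eq:R} and Markov's inequality, $A$ has probability at least $0.65$ under the constant activity $x+\theta z$, and at most $0.1$ under $x-\theta z$.

Stopping all retuning once its count exceeds $4R/c$ does not change these probabilities. Lemma~\ref{lem:close}, averaged over $\omega$, then gives $0.65\le0.2+T^{-3}$, a contradiction. Hence $R=\Omega(\theta T)$, that is, $R=\tilde\Omega(T^{2/3})$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the main result.

\begin{corollary}\label{cor:main}
For every nontrivial detection rule of depth $d$,
\[
R^*(T)=\tilde\Theta\big(T^{(2d+2)/(3d+2)}\big),
\]
where the exponent is $2/3$ for $d=\infty$. The monitors match a central controller, up to logarithmic factors, if and only if $d=\infty$.
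\end{corollary}

\noindent\textit{Remark.} The matching lower bound uses drifting noise floors, but depth one is harmful without them. Suppose that $b_{n,t}=1/2$ is known, and let the observations be the bits themselves. For activities that differ by at most $\theta$, the log-likelihood ratio is a sum of $lT$ terms of size $O(\theta)$ with conditional means $O(\theta^2)$. Azuma's inequality gives the conclusion of Lemma~\ref{lem:close} when $\theta^2T\le\ln^{-5}T$. With $V=0$ and every block declared early, Lemma~\ref{lem:transfer} holds with $\sqrt T$ in place of $\sqrt R$. For $d=1$, taking $D_1=T^{-1/4}$ gives regret $\tilde\Omega(T^{3/4})$.

\section{Evaluation of Detection Rules}

We now compute the depth of specific rules. Call a component of an optimal set $F$ \emph{full} if it meets every optimal set contained in $F$. Then $d\ge2$ exactly when every optimal set has a full component.

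\subsection{Common Rules}

\begin{theorem}\label{thm:rules}
Let $K\ge2$.
\begin{enumerate}
\item[(a)] If the monitors are identical and every $P_k$ is concave, then $d=\infty$.
\item[(b)] If the monitors are identical and every $P_k$ is strictly increasing, then $d\in\{1,\infty\}$.
\item[(c)] If all $P_k$ equal a strictly increasing function $P$ with $P(a-1)+P(a+1)>2P(a)$, then $d=1$ for $l=2a$.
\item[(d)] If $l=2$ and $\phi_k(s)=1-\prod_{n:s_n=k}(1-p_n)$ with $p_1,p_2\in(0,1)$, then $d=\infty$ for $p_1=p_2$, and $d=1$ otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $x\ge0$. Let $a\ne a'$ be the count vectors, over channels $0,\ldots,K$, of two strategies in $F(x)$. Choose $k,k'$ with $a_k>a'_k$ and $a_{k'}<a'_{k'}$. By concavity, the rewards of $a-e_k+e_{k'}$ and $a'+e_k-e_{k'}$ sum to at least those of $a$ and $a'$. Both are therefore optimal. So moving one monitor from $k$ to $k'$ stays in $F(x)$ and brings the counts closer to $a'$. Each component thus contains all optimal count vectors, and is full. The team always has an answer.

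(b) Suppose that $d\ge2$. We show that the team can keep choosing full components. Let $C$ be full in $F$, and let $C'$ be full in an optimal set $F'\subseteq F$. A small generic positive perturbation of a vector defining $F'$ gives an optimal set $F''\subseteq F'$ on which $\phi$ is constant. Take $s\in C\cap F''$ and $s'\in C'\cap F''$. By strict monotonicity they have the same counts, so a permutation of the monitors maps $s'$ to $s$. This permutation preserves adjacency and all optimal sets. It maps $C'$ to a full component of $F'$ that contains $s$, and this component lies in $C$.

(c) Take $x=e_1+e_2$. Optimal strategies use only channels $1$ and $2$, and never split the monitors evenly. The channel holding the majority is therefore constant on each component of $F(x)$. For small $\theta>0$, the subsets $F(x+\theta e_1)$ and $F(x+\theta e_2)$ of $F(x)$ have opposite majorities. So no component is full.

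(d) The case $p_1=p_2$ follows from (a). Otherwise, $F(e_1+e_2)$ consists of the nonadjacent strategies $(1,2)$ and $(2,1)$. Each becomes the only optimum when the channel of its better monitor is given slightly more activity.
\end{proof}

\noindent\textit{Remark.} A bound on the actual weak regret that holds with probability $1-1/T$ also bounds its expectation, up to an additive constant. By Theorems~\ref{thm:hp} and~\ref{thm:lower}, in all four cases the exponent $2/3$ or $4/5$ is optimal for the actual weak regret at this confidence level as well.

\subsection{Rules of Intermediate Depth}

\begin{theorem}\label{thm:all}
For every integer $d\ge1$ there is a rule of depth $d$ in which each $\phi_k$ is a nondecreasing function of the set of monitors on channel $k$.
\end{theorem}
\begin{proof}
\emph{A game on a colored forest.}
The colors are $1,\ldots,d+1$. The nodes of a forest $\mathcal G$ are the sequences $(A_1,\ldots,A_i)$, with $1\le i\le d$, of nonempty sets of colors such that $A_{j+1}\subseteq A_j\setminus\{\max A_j\}$. Such a node has color $\max A_i$, and its children are its extensions by one set. Let $\mathcal G[A]$ be the subgraph induced by the nodes with colors in $A$. The adversary names decreasing nonempty sets $A$, and the team answers with nested components of $\mathcal G[A]$.

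The team survives $d$ rounds by tracking one node and answering with its component. After the first set $A_1$, it tracks $(A_1)$. Whenever the named set $A$ omits the color of the tracked node, it moves to the child obtained by appending $A$. That child lies in the previous component.

The adversary wins by round $d+1$. It names $A_i^*=\{1,\ldots,d+2-i\}$ in round $i$, unless the last answer lacks a color of the last set named. In that case it names only the missing color and wins. By induction, the answer in round $i$ is the subtree rooted at some node $(A_1^*,\ldots,A_{i-1}^*,A)$. This subtree lacks a color unless $A=A_i^*$, and in that case $A_{i+1}^*$ removes exactly its root. In round $d$ the subtree is a single node, while $A_d^*$ has two colors.

\emph{The detection rule.}
Use one channel for each color and one \emph{guard} channel. Use one monitor for each node and one more monitor, the \emph{token}. For a color $k$, let $\phi_k=1$ if channel $k$ holds the token and a node of color $k$. Such a node is \emph{active}. For the guard channel, let the value be $1$ if the set of nodes absent from it is empty, a single node, or two adjacent nodes. All other values are $0$. These functions are nondecreasing.

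Suppose that $x$ is positive on the guard channel and on some color. Let $A$ be the set of colors on which $x$ is largest. Then $F(x)$ is the set $F_A$ of strategies that have guard value $1$ and an active node with color in $A$. Note that $F_{A'}\subseteq F_A$ exactly when $A'\subseteq A$.

Consider a node that is active before a step inside $F_A$ and a node that is active after it. Both are absent from the guard channel in one of the two strategies, so they are equal or adjacent. Conversely, from any strategy in $F_A$, all nodes except one active node can return to the guard channel. The active node can then be replaced by a neighbor in $\mathcal G[A]$: move the neighbor to the channel of its color, move the token there, and return the old node. Thus the components of $F_A$ correspond to those of $\mathcal G[A]$, compatibly with inclusions.

Every other optimal set is connected. If $x$ vanishes on all colors, move every monitor to the guard channel. If $x$ vanishes on the guard channel but not on all colors, move every node to the channel of its color, after which the token moves freely among the best colors. None of these sets is contained in any $F_A$, because $\mathcal G$ has at least three nodes. They can therefore be named only before the first $F_A$, and they place no restriction on the team. The depth of the rule is thus that of the forest game, namely $d$.
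\end{proof}

\section{Conclusion}

We determined the minimax expected weak regret of monitors that pay for retuning and cannot communicate. Its exponent is $(2d+2)/(3d+2)$, where $d$ is the depth of the detection rule, and every depth occurs. For identical monitors with diminishing returns, a shared seed gives the same exponent as a central controller. Unequal monitors, or rules that reward acting together, can raise the exponent to $4/5$.

The results concern the dependence on $T$. Our constants can be very large, and we do not claim a running time polynomial in $K$ and $l$. The exact rates with known noise floors remain open, as does the actual weak regret of non-identical monitors when $d\ge2$.

\end{document}
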